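# Posterior Model Consistency in Variable Selection When the Regressors Outnumber the Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreno, Girón and Casella (2015) studied posterior model consistency in normal regression with $k=O(n^b)$ potential regressors, $b\le 1$. They used the hierarchical uniform model prior with the $g$-prior for $g=n$, the Zellner–Siow mixture of $g$-priors and the intrinsic priors.

We extend their main theorem to every $b<\infty$, admitting all models with up to $\alpha n$ regressors. A fixed nonnull model is recovered for every $b$ and every $\alpha<1$, provided that it is distinguishable from its competitors of bounded dimension.

Under the null model there is a transition at $b=2$. For $b<2$ the three procedures are consistent for every $\alpha<1$. For $b\ge2$ the critical value of $\alpha$ is $1/b$ for the two $g$-priors and $1/(2b-1)$ for the intrinsic priors. Below these values consistency holds for every design in which the candidate models have full rank. Above them it fails for Gaussian designs.

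## 1. Introduction

In genomics and other applications of regression, the number $k$ of potential regressors far exceeds the sample size $n$. A default Bayesian analysis then combines a conventional prior for the model parameters with a model prior that gives equal mass to each dimension, up to a maximum $m<n$. We ask how large $k$ and $m$ can be before the posterior probability of the true model ceases to converge to one.

Moreno, Girón and Casella (2015) considered a fixed true model, $k=O(n^b)$ with $b\le1$, and three Bayes factors. Their main result, Theorem 3, states that Bernoulli model priors give consistency only for $b<1/2$, while the hierarchical uniform prior gives it for $0\le b\le1$. Related results for $k\le n$ are due to Shang and Clayton (2011), Mukhopadhyay and Samanta (2017) and Wang and Maruyama (2018).

For $k>n$, one line of work calibrates the priors to $k$, making them more diffuse or more sparse (Narisetty and He, 2014; Castillo, Schmidt-Hieber and van der Vaart, 2015; Yang, Wainwright and Jordan, 2016). Another keeps the default penalties and restricts the candidates. Chen and Chen (2008) proved consistency of the extended BIC for polynomial $k$ among models of bounded size. Luo and Chen (2013) allowed sizes of the order of the true size.

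The closest result is that of Rossell (2022), who covers Zellner's prior with the hierarchical uniform prior and polynomial $k$. He assumes $m=o(n)$ and a separation condition for every candidate that omits a true regressor; see conditions (B1) and (B2) of the arXiv version. Several of these papers let the true dimension grow, which we do not. We know of no earlier consistency theorem for these priors with $k\gg n$ and $m$ proportional to $n$, nor of a sharp threshold for $m$.

Some restriction on $m$ is unavoidable. Berger et al. (2016) extended the conventional priors to saturated and singular models and showed that their Bayes factors equal one. If these models are admitted, the null model has posterior probability at most $1/(k-n+3)$.

Our proofs bound posterior mass by means of tests, an idea due to Schwartz (1965). In testing for regression with Gaussian designs and unknown variance, $k\asymp n^2$ is a known barrier (see Carpentier et al., 2022). Our critical values correspond to the boundary of Cai, Jeng and Jin (2011) for sparse heteroscedastic mixtures. The lower bound is a fractional-moment version of the moment method used for Gaussian designs by Ingster, Tsybakov and Verzelen (2010) and Reeves, Xu and Zadik (2019). The main new step is the construction of tests that reach these boundaries for an arbitrary design. It starts from a regularized form of the rescaling of Barthe (1998) and Forster (2002), known in statistics as the regularized Tyler estimator (Sun, Babu and Palomar, 2014).

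### 1.1 Notation

All models contain an intercept. We center the response and the regressors and regard them as vectors $y,x_1,\dots,x_k$ of $\mathbb R^N$, where $N=n-1$. For $S\subset[k]=\{1,\dots,k\}$, let $M_S$ be the normal linear model with regressors $\{x_i:i\in S\}$. The null model is $M_0=M_\emptyset$. Let $V_S$ be the span of these regressors, $P_S$ the orthogonal projection onto $V_S$, and
$$Q_S=I-P_S,\qquad r_S=\|Q_Sy\|^2/\|y\|^2 .$$
The candidates are the models with $|S|\le m$, where $m\le\min(k,n-2)$.

The true model is $M_T$, with $|T|=t\le m$ fixed. All procedures below are scale invariant, so we take the error variance to be one. Thus $y=\mu+\mathbf e$, with $\mu\in V_T$ and $\mathbf e\sim N(0,I)$. We write $\mathbb P_T$ for this law and $\mathbb P_0$ for the case $T=\emptyset$.

The positive constants $c,C$ may change from line to line, and inequalities are meant for large $n$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$, uniformly in the indices involved. A *cone* is a Borel set invariant under multiplication by positive scalars. We put $j_0=n/\log^2n$.

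### 1.2 Summary

We find that the range $b\le1$ for the hierarchical uniform prior extends to $b<2$, with any ratio $m/n$ bounded below one, and no further. For $b\ge2$ we find the exact ratio that each Bayes factor tolerates.

Section 2 states the consistency condition and the assumptions. Section 3 presents the Bayes factors and the lemmas that control their averages. Section 4 contains the main results and Section 5 the conclusions. The longer proofs are in the Appendix.

## 2. Posterior Model Consistency

Let $B_S$ be the Bayes factor of $M_S$ against $M_0$, and $\pi$ the model prior. Then
$$\Pr(M_T\mid y)=\Big(1+\sum_{j=0}^mO_j\Big)^{-1},\qquad O_j=\sum_{|S|=j,\ S\ne T}\frac{\pi(M_S)B_S}{\pi(M_T)B_T}. \tag{1}$$

**Definition.** Posterior model consistency holds under $M_T$ if $\Pr(M_T\mid y)\to1$ in $\mathbb P_T$-probability, that is, if $\sum_jO_j\to0$ in probability.

The design may change arbitrarily with $n$. Throughout we assume the following condition, which is needed to define the priors.

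**(D)** Any $m$ of the vectors $x_1,\dots,x_k$ are linearly independent.

Under $M_0$ nothing else is required of the design. When $T\ne\emptyset$ we also assume the following.

**(I)** The ratio $\|\mu\|^2/n$ is bounded away from zero and infinity, and for every fixed $J$,
$$\frac1{\log n}\min\{\|Q_S\mu\|^2:\ T\not\subset S,\ |S|\le \min(J,m)\}\to\infty .$$

The second part of (I) is an identifiability condition of the type introduced by Chen and Chen (2008). It concerns only models of bounded dimension. Larger models that omit true regressors may approximate $\mu$ arbitrarily well.

## 3. Priors and Bayes Factors for Variable Selection

### 3.1 Priors for Model Parameters

For $|S|=j$, the three Bayes factors have the form
$$B_S=\int B_S(g)\,\nu_j(dg),\qquad B_S(g)=\frac{(1+g)^{(N-j)/2}}{(1+gr_S)^{N/2}}. \tag{2}$$

- For $B^{g=n}$, the law $\nu_j$ is the point mass at $n$.
- For the Zellner–Siow mixture $B^{\rm Mix}$, it is the law of $n/\chi_1^2$.
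- For the intrinsic priors, $B^{\rm IP}$, it is the law of $n/\{(j+2)\sin^2\varphi\}$, with $\varphi$ uniform on $(0,\pi/2)$.

These are formulas (2)–(4) of Moreno, Girón and Casella (2015). Put $g_j=\sqrt n$ in the first two cases and $g_j=n/(j+2)$ in the third. In every case $g_j\ge1$, and $\nu_j\{g<g_j\}$ is negligible.

### 3.2 Priors for Models

We use the hierarchical uniform prior on the candidates,
$$\pi(M_S)=\frac1{m+1}\binom{k}{|S|}^{-1},\qquad |S|\le m .$$
For $m=k$ it is the prior of Moreno, Girón and Casella (2015). Under $M_0$, the term $O_j$ with $j\ge1$ is the average of $B_S$ over all sets of size $j$.

### 3.3 Bayes Factors

The next lemma collects two standard facts. Let $\mathbb P_{S,g}$ denote the law $N(0,I+gP_S)$.

**Lemma 1.** (i) *For every cone $\mathcal A$, $\ \mathbb E_0[B_S(g)1_{\mathcal A}]=\mathbb P_{S,g}(\mathcal A)$.*

(ii) *Fix $J$ and $c_0>0$, and let $|S|=j\le J$. Then $B_S\le Cn^{-j/2}r_S^{-N/2}$. If $r_S\ge c_0$, also $B_S\ge cn^{-j/2}r_S^{-N/2}$.*

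*Proof.* Under $N(0,\Sigma)$, the direction $u=y/\|y\|$ has density
$$(\det\Sigma)^{-1/2}(u'\Sigma^{-1}u)^{-N/2} \tag{3}$$
with respect to the uniform law. For $\Sigma$ proportional to $I+gP_S$ this equals $B_S(g)$, which proves (i). For (ii), note that
$$\Big(1+\frac1{gr_S}\Big)^{-N/2}\le(1+g)^{j/2}r_S^{N/2}B_S(g)\le1 .$$
For bounded $j$ we have $\int g^{-j/2}d\nu_j\le Cn^{-j/2}$ and $\nu_j[n/C,Cn]\ge c$. ∎

### 3.4 Asymptotic Bounds for Averages of Bayes Factors

We first dispose of the small models, and of all models when the true one is not null.

**Lemma 2.** *Let $k=O(n^b)$, $b<\infty$. Under $M_0$,*
$$\sum_{j\le\min(m,j_0)}O_j=O_P\big(\sqrt{\log n/n}\big).$$
*Under $M_T\neq M_0$ satisfying* (I), *the same bound holds for the sum over all $j\le m$.*

*Proof.* See Appendix A. ∎

There remain the large models under $M_0$. For $|S|=j$ write $a=j/N$ and
$$\Sigma_{S,g}=\frac{I+gP_S}{1+ga}=I+\frac{g}{1+ga}(P_S-aI). \tag{4}$$
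This matrix has trace $N$. Its largest eigenvalue, with eigenspace $V_S$, is
$$\lambda=\frac{1+g}{1+ga}\le\frac1a .$$
The next lemma reduces consistency to a testing problem in which the scale is known.

**Lemma 3.** *Let $G\subset\mathbb R^N$ be Borel sets with $\mathbb P_0(G)\to1$, and let $c>0$. Suppose that for $j_0<j\le m$, all but a negligible fraction of the sets $S$ of size $j$ satisfy*
$$N(0,\Sigma_{S,g})(G)\le\exp(-n^c)\quad\text{for all }g\ge g_j .$$
*Then, under $M_0$, $\sum_{j_0<j\le m}O_j=O_P(n^{-C})$ for every $C$.*

*Proof.* See Appendix B. ∎

The columns of the design may be almost collinear, so they cannot be used directly to build $G$. We replace them by vectors that are well spread and still lie almost inside a typical $V_S$.

**Lemma 4.** *Fix $0<\varepsilon<1/4$, put $s=n^{1-3\varepsilon}$, and let $m>j_0$. There are unit vectors $v_1,\dots,v_k$ with $\sum_iv_iv_i'\preceq(k/s)I$ and the following property. For $j_0<j\le m$, all but a negligible fraction of the sets $S$ of size $j$ satisfy*
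$$\sum_{i\in S}v_iv_i'\preceq\frac{2j}sI\qquad\text{and}\qquad\|Q_Sv_i\|^2\le2n^{-\varepsilon}\ \text{ for all }i\in S. \tag{5}$$

*Proof.* See Appendix B. ∎

We call $S$ *regular* if (5) holds. For $b<2$ we need more: many directions, with small mutual correlations in aggregate, along which $P_S$ differs from $aI$.

**Lemma 5.** *Let $k=O(n^b)$ with $b<2$, let $m>j_0$, and suppose that $\limsup m/n<1$. Fix an even integer $H\ge18$ and put $\varepsilon=1/H$. There are an even integer $2\le D\le2H^{2H}$ and unit vectors $u_1,\dots,u_K$ such that*
$$\Omega:=\sum_{p,q}\langle u_p,u_q\rangle^{2D}\le6kn^\varepsilon \tag{6}$$
*and, for $j_0<j\le m$, all but a negligible fraction of the sets $S$ of size $j$ satisfy*
$$\sum_p(u_p'P_Su_p-a)^D\ge cn^{1-14\varepsilon}. \tag{7}$$

*Proof.* See Appendix C. ∎

## 4. Posterior Model Consistency for $k=O(n^b)$ and $0\le b<\infty$

Define the critical ratio
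$$\alpha^*(b)=\begin{cases}1,&0\le b<2,\ \text{for all three Bayes factors},\\[2pt] 1/b,&b\ge2,\ \text{for }B^{g=n}\text{ and }B^{\rm Mix},\\[2pt] 1/(2b-1),&b\ge2,\ \text{for }B^{\rm IP}.\end{cases}$$

**Theorem 1.** *Consider any of the three Bayes factors with the hierarchical uniform prior.*

(i) *Let $k=O(n^b)$, $b<\infty$, and let $M_T\ne M_0$ satisfy* (I). *For every $t\le m\le\min(k,n-2)$ and every sequence of designs satisfying* (D),
$$1-\Pr(M_T\mid y)=O_P\big(\sqrt{\log n/n}\big)\quad\text{under }M_T .$$

(ii) *Let $k=O(n^b)$, $b<\infty$, and $\limsup m/n<\alpha^*(b)$. For every sequence of designs satisfying* (D),
$$1-\Pr(M_0\mid y)=O_P\big(\sqrt{\log n/n}\big)\quad\text{under }M_0 .$$

(iii) *Let $b\ge2$, $\liminf k/n^b>0$ and $\liminf m/n>\alpha^*(b)$. Let the entries of the design be independent standard normal variables, independent of $y$. Under $M_0$ there is a constant $C$ such that the probability of the event*
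$$\Pr(M_0\mid y)\le C/n$$
*stays bounded away from zero. If $b>2$, this probability tends to one.*

*Proof.* See Appendix D. ∎

Gaussian designs satisfy (D) almost surely. By Fubini's theorem, (iii) therefore also holds for some deterministic sequences of designs satisfying (D). Hence $\alpha^*(b)$ cannot be increased in (ii).

The values for $b\ge2$ have a simple explanation. Under $N(0,\Sigma_{S,g})$, the largest of the squares $\langle v_i,y\rangle^2$, $i\in S$, is roughly $2\lambda\log n$. Under $M_0$ the largest of all $k$ squares is at most about $2b\log n$. The two laws can thus be told apart when $\lambda>b$. For the $g$-priors $\lambda\approx1/a$. The intrinsic priors put mass near $g=1/a$, where $\lambda\approx(1+1/a)/2$. For $b<2$, the combined effect of many small deviations is detectable even when $\lambda$ is close to one.

The next theorem treats the full class of $2^k$ models, including the case $k/n\to1$ that Theorem 1(ii) leaves out.

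**Theorem 2.** *Let $m=k\le n-2$, let the design satisfy* (D), *and sample from $M_0$.*

(i) *The procedures based on $B^{g=n}$ and $B^{\rm Mix}$ are consistent.*

(ii) *The procedure based on $B^{\rm IP}$ is consistent if $(n-k)/\log n\to\infty$. It is inconsistent if $n-k$ is bounded.*

*Proof.* See Appendix E. ∎

Thus Theorem 3(ii) of Moreno, Girón and Casella (2015) needs a qualification for the intrinsic priors when the full model is almost saturated. None of our proofs uses that theorem.

## 5. Concluding Remarks

Table 1 summarizes Theorem 1. The null model is the only one that limits the size of the candidates, and it does so only from $b=2$ on.

**Table 1.** *Ratios $\alpha=\lim m/n<1$ for which consistency holds for every design.*

| Growth of $k$ | $M_T\ne M_0$ under (I), all three | $M_0$, with $B^{g=n}$ or $B^{\rm Mix}$ | $M_0$, with $B^{\rm IP}$ |
|---|---|---|---|
| $0\le b<2$ | all $\alpha$ | all $\alpha$ | all $\alpha$ |
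| $b\ge2$ | all $\alpha$ | $\alpha<1/b$, sharp | $\alpha<1/(2b-1)$, sharp |

Moreno, Girón and Casella (2015) recommended the intrinsic priors, in part for their greater power against large models. With many regressors this has a cost. For $b\ge2$ and $1/(2b-1)<\alpha<1/b$, the two $g$-prior procedures are consistent for every design and the intrinsic procedure is not.

We have assumed normal errors and a true model of fixed dimension. We have not decided the boundary case $m/n\to\alpha^*(b)$ beyond Theorem 2. For the intrinsic priors, the range between the two cases of Theorem 2(ii) also remains open.

## Appendix A: Proof of Lemma 2

We use the Chernoff bounds
$$P(\chi_d^2>x)\le2^{d/2}e^{-x/4},\qquad P(\chi^2_d\le xd)\le(ex)^{d/2},\qquad P(\chi_d^2\le d/2)\le e^{-cd}. \tag{8}$$
Let $J\ge2t+1$ be a fixed integer, to be chosen in step 2, and let $C_0=4b+4$. By (8), a union bound and (I), there is $c_0>0$ such that the following hold on an event $\mathcal E$ with $\mathbb P_T(\mathcal E)\to1$:

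- $N/2\le\|Q_Ty\|^2\le2N$ and $r_T\ge c_0$, and also $r_T\le1-c_0$ if $t\ge1$;
- $\|(P_{S\cup T}-P_T)\mathbf e\|^2\le C_0|S|\log n$ for all $S$;
- $\|(P_{S\cup T}-P_S)\mathbf e\|^2\le C\log n$ for all $|S|\le J$.

**1. Models with $j\le J$.** On $\mathcal E$, Lemma 1(ii) gives
$$B_S/B_T\le Cn^{(t-j)/2}(r_T/r_S)^{N/2}.$$
Suppose first that $T\not\subset S$. Since $(P_{S\cup T}-P_S)\mu=Q_S\mu$, condition (I) gives, on $\mathcal E$,
$$\|Q_Sy\|^2-\|Q_Ty\|^2=\|(P_{S\cup T}-P_S)y\|^2-\|(P_{S\cup T}-P_T)\mathbf e\|^2\ge\omega_n\log n,$$
where $\omega_n\to\infty$ does not depend on $S$. So $(r_T/r_S)^{N/2}$ is negligible. The prior ratios in each dimension add up to at most $k^t$, so these models contribute a negligible amount.

Now let $T\subset S$ and $\ell=j-t\ge1$. The variable $\xi=1-r_S/r_T$ has the $\mathrm{Beta}(\ell/2,(N-j)/2)$ law, and $\xi\le x_0=C\log n/N$ on $\mathcal E$. Hence
$$\mathbb E_T\big[(1-\xi)^{-N/2}1_{\mathcal E}\big]\le CN^{\ell/2}\int_0^{x_0}x^{\ell/2-1}(1-x)^{-j/2-1}dx\le C(\log n)^{\ell/2}.$$
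The prior ratios of these models add up to $\binom{k-t}{j-t}\binom kt\big/\binom kj=\binom jt$, which is bounded. Their total contribution is $O_P(\sqrt{\log n/n})$.

**2. Models with $j>J$.** Let $\mathcal A$ be the cone on which $r_T\ge c_0$, $r_T\le1-c_0$ if $t\ge1$, and
$$r_T-r_{S\cup T}\le2C_0|S|\log n/N\quad\text{for all }S .$$
Then $\mathcal E\subset\mathcal A$. Let $R\ge0$ with $R^2\sim\chi_N^2$. Under $\mathbb P_T$, the density of the direction $u$ with respect to the uniform law is
$$E\exp\big(R\langle\mu,u\rangle-\|\mu\|^2/2\big)\le E\exp\big(R^2\|P_Tu\|^2/2\big)=r_T^{-N/2}.$$
On $\mathcal A$ this is at most $Cn^{t/2}B_T$, by Lemma 1(ii). Lemma 1(i) now yields
$$\mathbb E_T[O_j1_{\mathcal A}]\le Cn^{t/2}k^t\max_{|S|=j}\int\mathbb P_{S,g}(\mathcal A)\,\nu_j(dg). \tag{9}$$
The range $g<g_j$ contributes a negligible amount, so let $g\ge g_j$.

Suppose that $J<j\le j_0$, and put $\ell=j-t\ge j/2$. Choose a subspace $W\subset V_S\cap V_T^\perp$ of dimension $\ell$. On $\mathcal A$ we have $r_S\ge r_{S\cup T}\ge c_0/2$, and therefore
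$$\|P_Wy\|^2\le(r_T-r_{S\cup T})\|y\|^2\le C\,\frac{\ell\log n}N\,\|Q_Sy\|^2 .$$
Under $\mathbb P_{S,g}$, the variables $\|P_Wy\|^2/(1+g)$ and $\|Q_Sy\|^2$ are independent $\chi^2_\ell$ and $\chi^2_{N-j}$. By (8) and the bound $E(\chi_{N-j}^2)^{\ell/2}\le(3N)^{\ell/2}$,
$$\mathbb P_{S,g}(\mathcal A)\le(C\log n/g)^{\ell/2}.$$
If $j\le\sqrt n-2$, then $g_j\ge\sqrt n$ and this is at most $n^{-\ell/5}$. If $\sqrt n-2<j\le j_0$, then $g_j\ge\frac12\log^2n$ and it is at most $2^{-\ell}$, which is negligible. So the sum of (9) over $J<j\le j_0$ is $O(1/n)$ when $J$ is large enough in terms of $b$ and $t$.

Finally, suppose that $j>j_0$ and $t\ge1$. Under $\mathbb P_{S,g}$, the variable $\|P_Ty\|^2$ is stochastically at most $(1+g)\chi_t^2$, while $\|y\|^2\ge\|P_Sy\|^2\sim(1+g)\chi_j^2$. Thus
$$\mathbb P_{S,g}(\mathcal A)\le\mathbb P_{S,g}(1-r_T\ge c_0)\le P(\chi_j^2\le j/2)+P(\chi_t^2\ge c_0j/2),$$
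which is negligible. Markov's inequality completes the proof. ∎

## Appendix B: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Write $\Sigma=\Sigma_{S,g}$ and $q(y)=y'\Sigma^{-1}y/\|y\|^2$. Under $N(0,\Sigma)$, both $y'\Sigma^{-1}y$ and $\|y\|^2$ are weighted sums of independent $\chi_1^2$ variables, with mean $N$ and weights at most $\log^2n$. By Bernstein's inequality, the cone
$$\mathcal C=\{|q-1|\le n^{-1/2}\log^4n\}$$
has a complement of negligible probability. By Lemma 1(i), $\mathbb E_0[B_S(g)1_{\mathcal C^c}]$ is negligible.

Let $G'=G\cap\{|\|y\|^2-N|\le\sqrt n\log n\}$, so that $\mathbb P_0(G')\to1$. Let $\Lambda$ be the density of $N(0,\Sigma)$ with respect to $N(0,I)$. By (3), on $\mathcal C\cap G'$,
$$\log\frac{B_S(g)}\Lambda=\frac N2(q-1-\log q)+\frac{\|y\|^2-N}2(q-1)=O(\log^8n).$$
For nonexceptional $S$ and $g\ge g_j$ it follows that
$$\mathbb E_0[B_S(g)1_{\mathcal C\cap G'}]\le\exp(C\log^8n-n^c).$$
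The other pairs $(S,g)$ have negligible total weight, and $\mathbb E_0B_S(g)=1$. Hence $\mathbb E_0[O_j1_{G'}]$ is negligible. Sum over $j$ and apply Markov's inequality. ∎

**Proof of Lemma 4.** For $w\in\mathbb R^k$ put
$$A(w)=I+\sum_ie^{w_i}x_ix_i',\qquad\phi(w)=\log\det A(w)-\frac sk\sum_iw_i .$$
By the Cauchy–Binet formula,
$$\det A(w)=\sum_{U\subset[k]}c_U\exp\Big(\sum_{i\in U}w_i\Big),$$
where $c_U\ge0$ is the Gram determinant of $\{x_i:i\in U\}$. By (D), $c_U>0$ when $|U|\le m$. The indicators of these sets have convex hull $\{z\in[0,1]^k:\sum z_i\le m\}$. Since $0<s<m\le k$, the point $(s/k,\dots,s/k)$ is interior to it. Hence $\phi(w)\to\infty$ as $\|w\|\to\infty$, and $\phi$ has a minimizer.

At a minimizer, $A=A(w)$ satisfies $e^{w_i}x_i'A^{-1}x_i=s/k$ for all $i$. Put $v_i=A^{-1/2}x_i/\|A^{-1/2}x_i\|$. Then
$$\Psi:=\frac sk\sum_iv_iv_i'=I-A^{-1}\preceq I .$$

We use the matrix Bernstein inequality for sampling without replacement (Gross and Nesme, 2010, Theorem 1). Consider a finite collection of symmetric $N\times N$ matrices $Z$ with mean zero, $\|Z\|\le1$ and $\|EZ^2\|\le\sigma_0^2$. The sum of a sample of size $j$ has norm larger than $x$ with probability at most $2N\exp\{-x^2/(4j\sigma_0^2)\}$, for $x\le2j\sigma_0^2$.

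Apply this to $Z_i=v_iv_i'-\Psi/s$, with $\sigma_0^2=1/s$, $\eta=n^{-\varepsilon}$ and $x=\eta j/s$. Outside a fraction $2N\exp\{-n^\varepsilon/(4\log^2n)\}$ of the sets $S$,
$$\Big\|\frac sj\sum_{i\in S}v_iv_i'-\Psi\Big\|\le\eta. \tag{10}$$
This gives the first part of (5).

For the second, let $z\perp V_S$ be a unit vector and put $\tilde z=A^{1/2}z$. Then $\tilde z\perp v_i$ for all $i\in S$, so (10) gives
$$\|\tilde z\|^2-1=\tilde z'\Psi\tilde z\le\eta\|\tilde z\|^2 .$$
Thus $\|\tilde z\|^2-1\le2\eta$. Since $A^{1/2}\succeq I$, we have $\|\tilde z-z\|^2\le\|\tilde z\|^2-1$. For $i\in S$ it follows that $\langle z,v_i\rangle^2=\langle z-\tilde z,v_i\rangle^2\le2\eta$. Take the supremum over $z$. ∎

## Appendix C: Proof of Lemma 5

Let $v_1,\dots,v_k$ be given by Lemma 4. Changing their signs does not affect that lemma.

**1. Construction.** For $h=0,\dots,2H$ put
$$\gamma_h=H^{h-2H-1},\qquad\rho_h=n^{-\gamma_h}.$$
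Call a pair $(\mathcal I,h)$, with $\emptyset\ne\mathcal I\subset[k]$, *admissible* if some unit vector $u$ satisfies
$$|\mathcal I|^{-1}\sum_{i\in\mathcal I}|\langle u,v_i\rangle|\ge\rho_h .$$
Choose an admissible pair maximizing $|\mathcal I|n^{-\varepsilon h}$, remove $\mathcal I$, and repeat on the remaining indices until none is left. A singleton with $h=0$ is admissible and has value one. Since $k<n^2$, every chosen level satisfies $h<2H$.

There are a level $h$ and a power of two $d$ such that the chosen sets of level $h$ with size in $[d,2d)$ cover at least $k/\{2H(1+\log_2k)\}$ indices. Call them $\mathcal I_1,\dots,\mathcal I_K$, in the order chosen, and put $\rho=\rho_h$. Then
$$Kd\ge kn^{-\varepsilon},\qquad\rho\ge n^{-\varepsilon^2}.$$
After changing signs, the mean $\bar v_p$ of $\{v_i:i\in\mathcal I_p\}$ has norm at least $\rho$. Define
$$u_p=\bar v_p/\|\bar v_p\|,\qquad D=2/(H\gamma_h)=2H^{2H-h},\qquad\tau=\rho_{h+1}/\rho_h .$$
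Note that $\rho^{2D}=n^{-4\varepsilon}$ and $\tau^{2D}=n^{-4(H-1)/H}\le n^{-2}$. By convexity and Lemma 4,
$$\sum_pu_pu_p'\preceq\frac1{\rho^2d}\sum_iv_iv_i'\preceq\frac k{\rho^2ds}I\preceq Kn^{-1+5\varepsilon}I. \tag{11}$$
In particular, $K\ge n^{1-5\varepsilon}$.

**2. Proof of (6).** Fix $p$, and let $\mathcal I$ be the union of the sets $\mathcal I_q$ with $q>p$ and $|\langle u_p,u_q\rangle|\ge\tau$. On each such set the average of $|\langle u_p,v_i\rangle|$ is at least $|\langle u_p,\bar v_q\rangle|\ge\tau\rho=\rho_{h+1}$. If $\mathcal I$ is nonempty, the pair $(\mathcal I,h+1)$ was therefore admissible and available when $\mathcal I_p$ was chosen. So $|\mathcal I|\le n^\varepsilon|\mathcal I_p|$, and there are at most $2n^\varepsilon$ such indices $q$. Consequently,
$$\Omega\le K+4Kn^\varepsilon+K^2n^{-2}\le6kn^\varepsilon .$$

**3. Proof of (7).** Choose $\kappa\in(0,1)$ with $1-m/N\ge2\kappa$, and put
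$$\zeta=\kappa^2\rho^2/48,\qquad L=\lfloor n^{1-7\varepsilon}\rfloor .$$
It suffices to show that, outside a negligible fraction of the sets $S$,
$$|u_p'P_Su_p-a|\ge\zeta\quad\text{for at least }n^{1-10\varepsilon}\text{ indices }p. \tag{12}$$
Indeed, $D$ is even and bounded, and $\zeta^D\ge cn^{-4\varepsilon}$.

Generate $S$ as follows. Take a uniform set $S_0$ of size $j-L$, add $L$ independent uniform draws from $[k]$, and complete to size $j$ uniformly at random. By symmetry $S$ is uniform. The matrix $R=P_S-P_{S_0}$ is a projection of rank $L$. Condition on $S_0$, and call $p$ *low* if $u_p'P_{S_0}u_p<a-2\zeta$.

*Case 1: at least $K/2$ indices are low.* By (11), $\sum_pu_p'Ru_p\le Kn^{-2\varepsilon}$. So the number of $p$ with $u_p'Ru_p>\zeta$ is at most $Kn^{-2\varepsilon}/\zeta=o(K)$. At least $K/4$ indices then satisfy $u_p'P_Su_p<a-\zeta$, and (12) holds.

*Case 2: at least $K/2$ indices are not low.* For each of them we define a set $\mathcal I_p^*\subset\mathcal I_p$, depending only on $S_0$, with $|\mathcal I_p^*|\ge\kappa\rho d/2$ and such that
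$$S\text{ regular and }S\cap\mathcal I_p^*\ne\emptyset\quad\Longrightarrow\quad u_p'P_Su_p\ge a+\zeta. \tag{13}$$
If $u_p'P_{S_0}u_p\ge a+\zeta$, take $\mathcal I_p^*=\mathcal I_p$. Otherwise $u_p'Q_{S_0}u_p\ge\kappa$. The numbers $u_p'Q_{S_0}v_i$, $i\in\mathcal I_p$, are then at most one and have average $\|\bar v_p\|\,u_p'Q_{S_0}u_p\ge\kappa\rho$. So the set
$$\mathcal I_p^*=\{i\in\mathcal I_p:\ u_p'Q_{S_0}v_i\ge\kappa\rho/2\}$$
has the required size. If $S$ is regular and $i\in S\cap\mathcal I_p^*$, then
$$\|Ru_p\|\ge u_p'Rv_i=u_p'Q_{S_0}v_i-u_p'Q_Sv_i\ge\kappa\rho/2-\sqrt2\,n^{-\varepsilon/2}\ge\kappa\rho/4 .$$
Hence $u_p'P_Su_p=u_p'P_{S_0}u_p+\|Ru_p\|^2\ge a-2\zeta+3\zeta$, which is (13).

The sets $\mathcal I_p^*$ are disjoint and $L\le K/4$. Thus each of the $L$ draws hits a set not hit before with conditional probability at least
$$\frac K4\cdot\frac{\kappa\rho d}{2k}\ge n^{-2\varepsilon}.$$
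The number of sets hit dominates a binomial variable with mean $Ln^{-2\varepsilon}\sim n^{1-9\varepsilon}$. It is smaller than $n^{1-10\varepsilon}$ with negligible probability. The unconditional probability that $S$ is not regular is also negligible, so (12) follows. ∎

## Appendix D: Proof of Theorem 1

Part (i) follows from (1) and Lemma 2. For part (ii), Lemma 2 covers $j\le j_0$. We may thus assume $m>j_0$, and it remains to construct the set $G$ of Lemma 3.

**1. Part (ii) for $b<2$.** Apply Lemma 5 with $H$ so large that $17\varepsilon<1-b/2$. Let $\mathrm{He}_{2D}$ be the monic Hermite polynomial of degree $2D$, and put
$$F(y)=\sum_p\mathrm{He}_{2D}(\langle u_p,y\rangle),\qquad G=\{F\le n^\varepsilon\sqrt\Omega\}.$$
Under $\mathbb P_0$, $F$ has mean zero and variance $(2D)!\,\Omega$. So $\mathbb P_0(G)\to1$.

Let $S$ satisfy (7), let $g\ge g_j$, and let $y\sim N(0,\Sigma)$ with $\Sigma=\Sigma_{S,g}$. Put $\delta_p=u_p'(\Sigma-I)u_p$ and $\Delta=\sum_p\delta_p^D$. Since $g/(1+ga)\ge1/2$, relations (4), (6) and (7) give
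$$\Delta\ge cn^{1-14\varepsilon}\ge n^{2\varepsilon}\sqrt\Omega. \tag{14}$$

For a centered normal variable $z$ with variance $1+\delta$, define its Wick powers by
$$\sum_l\mathcal W_l(z)\frac{x^l}{l!}=\exp\{xz-x^2(1+\delta)/2\}.$$
For jointly normal centered $z,z'$, the expectation of $\mathcal W_l(z)\mathcal W_{l'}(z')$ is $l!\,\mathrm{Cov}(z,z')^l$ if $l=l'$, and zero otherwise. Comparing generating functions,
$$\mathrm{He}_{2D}(z)=\sum_{i=0}^D\frac{(2D)!}{2^{D-i}(D-i)!\,(2i)!}\,\delta^{D-i}\,\mathcal W_{2i}(z).$$
Therefore $EF=(2D-1)!!\,\Delta\ge\Delta$, and
$$\mathrm{Var}\,F\le C\sum_{i=1}^D\Big\|(\Sigma^{1/2})^{\otimes2i}\sum_p\delta_p^{D-i}u_p^{\otimes2i}\Big\|^2\le C\|\Sigma\|^{2D}\sum_{i=1}^D\sum_{p,q}|\delta_p\delta_q|^{D-i}\langle u_p,u_q\rangle^{2i}.$$
By Hölder's inequality, the inner double sum is at most $\Delta^{2(1-i/D)}\Omega^{i/D}$. Using (14) and $\|\Sigma\|\le\log^2n$, we obtain
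$$\mathrm{Var}\,F\le C\Delta^2n^{-4\varepsilon/D}\log^{4D}n .$$

A polynomial $Y$ of degree at most $2D$ in normal variables satisfies
$$P\{|Y|\ge x(EY^2)^{1/2}\}\le\exp(-c_Dx^{1/D})\quad\text{for }x\ge2$$
(Janson, 1997, Theorem 6.7). On $G$ we have $EF-F\ge\Delta/2$, by (14). Taking $Y=F-EF$ shows that $N(0,\Sigma)(G)\le\exp(-n^c)$ for some $c>0$. Lemma 3 applies.

**2. Part (ii) for $b\ge2$.** The eigenvalue $\lambda$ increases with $g$. For $g\ge g_j$ and $j>j_0$, it is at least $(1-o(1))/a$ for the two $g$-priors, and at least $(1-o(1))(1+1/a)/2$ for the intrinsic priors. By the hypothesis on $m$, there are constants $b<b_1<b_2$ such that $\lambda\ge b_2$ whenever $j_0<j\le m$ and $g\ge g_j$.

Apply Lemma 4 with $5\varepsilon<1-b_1/b_2$, and put
$$G=\Big\{\max_{i\le k}\langle v_i,y\rangle^2\le2b_1\log n\Big\}.$$
Then $\mathbb P_0(G^c)\le2kn^{-b_1}\to0$.

Let $S$ be regular and $L=\lfloor n^{1-4\varepsilon}\rfloor$. If $W\subset V_S$ has dimension at most $L$, then by (5) the average of $\|P_Wv_i\|^2$ over $i\in S$ is at most $2L/s\le2n^{-\varepsilon}$. So some $i\in S$ satisfies
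$$\|(P_S-P_W)v_i\|^2\ge1-4n^{-\varepsilon}.$$
Choose $i_1,\dots,i_L\in S$ successively in this way, with $W$ the span of the vectors $P_Sv_i$ already chosen.

Under $N(0,\Sigma_{S,g})$, condition on $Q_Sy$ and $P_Wy$. These determine $\langle v_i,y\rangle$ for the earlier indices. The new variable $\langle v_{i_l},y\rangle$ is conditionally normal, with variance at least $b_2(1-4n^{-\varepsilon})$. Whatever its mean, its square exceeds $2b_1\log n$ with probability at least $n^{-b_1/b_2-\varepsilon}$. Hence
$$N(0,\Sigma_{S,g})(G)\le\exp\big(-Ln^{-b_1/b_2-\varepsilon}\big)\le\exp(-n^c).$$
Lemma 3 applies, and part (ii) is proved.

**3. Part (iii): truncation.** The centered columns are independent $N(0,I)$ vectors. By rotation invariance we may fix $y\neq0$ and take expectations over the design. For $U\subset S$, the pair $(r_U,r_S)$ has the same law as for fixed subspaces and $y\sim N(0,I)$.

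Put $\theta=1/(b-1)\in(0,1]$, so that $1+\theta=b\theta$. Choose constants
$$\alpha^*(b)<\alpha_1<\alpha_2<\liminf m/n,$$
and consider only $j\in[\alpha_1n,\alpha_2n]$. Define an interval $\mathcal G$ and a constant $z_0\le1$ as follows.

- For the two $g$-priors, $\mathcal G=[n/2,2n]$ and $z_0=1$.
- For the intrinsic priors, $\mathcal G=[g_j,(1+\eta)g_j]$ and $z_0=(1+\alpha_2)/2+\eta$. We take $\eta>0$ and $\alpha_2-\alpha_1$ so small that $z_0<\min(1,b\alpha_1)$. This is possible because $\alpha_1>1/(2b-1)$.

In both cases $z_0<b\alpha_1$ and $\nu_j(\mathcal G)\ge c$. Under $\mathbb P_{S,g}$, uniformly in $j$ and $g$,
$$1-r_S=1-\frac{1-a}{1+ga}+o_P(1).$$
For $g\in\mathcal G$, therefore, $1-r_S\in[1/3,z_0]$ with probability tending to one. By Lemma 1(i), the variable
$$1\{1/3\le1-r_S\le z_0\}\int_{\mathcal G}B_S(g)\,\nu_j(dg)$$
has expectation at least $c$. Let $f_S$ be this variable divided by its expectation, and let $Z_j$ be the average of $f_S$ over $|S|=j$. Then $EZ_j=1$ and $O_j\ge cZ_j$.

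Fix $S$. For $U\subset S$ let $\Lambda_U=E[f_S\mid x_i,\ i\in U]$, and let $e_\ell=E\Lambda_U^{1+\theta}$ for $|U|=\ell$. Note that $e_0=1$. For any other set $S'$ of size $j$,
$$E[f_{S'}\mid x_i,\ i\in S]=\Lambda_{S\cap S'}.$$
The fraction of sets $S'$ with $S\cap S'=U$ is at most $(j/k)^{|U|}$. By symmetry, conditional Jensen's inequality and the subadditivity of $x^\theta$,
$$EZ_j^{1+\theta}=E[f_SZ_j^\theta]\le E\Big[f_S\sum_{U\subset S}(j/k)^{\theta|U|}\Lambda_U^\theta\Big]=\sum_{\ell=0}^j\binom j\ell(j/k)^{\theta\ell}e_\ell. \tag{15}$$
We claim that
$$e_\ell\le C^\ell\sqrt{\ell!}\qquad(1\le\ell\le j). \tag{16}$$
We shall use the factorization $r_S=r_Ur'$, where $r'$ is independent of $\{x_i:i\in U\}$ and has the $\mathrm{Beta}((N-j)/2,(j-\ell)/2)$ law. For $\ell=j$ we set $r'=1$. In particular, $\Lambda_U$ is a function of $r_U$. Fix $\eta_0>0$ with $b(\alpha_1-\eta_0)>z_0$.

**4. Proof of (16) for $\ell\le\eta_0n$.** The variable $1-r_U$ has the $\mathrm{Beta}(\ell/2,(N-\ell)/2)$ law. It equals $(1-r_S)\xi$, where $\xi\sim\mathrm{Beta}(\ell/2,(j-\ell)/2)$ is independent of $r_S$.

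Tilting the probability by $f_S$ changes only the law of $1-r_S$, and confines it to $[1/3,z_0]$. So $\Lambda_U$ is a mixture, over $z\in[1/3,z_0]$, of the density ratios $l_z$ of the law of $z\xi$ to the original law of $1-r_U$. By convexity,
$$e_\ell\le\sup_zE\,l_z(z\xi)^\theta .$$
With $\mathrm B$ the beta function,
$$l_z(z\xi)=\frac{\mathrm B(\ell/2,(N-\ell)/2)}{\mathrm B(\ell/2,(j-\ell)/2)}\,z^{-\ell/2}\,\frac{(1-\xi)^{(j-\ell)/2-1}}{(1-z\xi)^{(N-\ell)/2-1}}\le3^{\ell/2}(1-\xi)^{(j-\ell-z_0N)/2-1}.$$
Here we used that the ratio of beta functions is at most one, and that $1-z\xi\ge(1-\xi)^z$. Thus
$$e_\ell\le3^{\ell/2}\,\frac{\mathrm B(\ell/2,w)}{\mathrm B(\ell/2,(j-\ell)/2)},\qquad w=\frac\theta2\{b(j-\ell)-z_0N-2\}.$$
Both $w$ and $(j-\ell)/2$ lie in $[cn,Cn]$. For $x$ in this interval,
$$\log\Gamma(x+\ell/2)-\log\Gamma(x)=(\ell/2)\{\log n+O(1)\}.$$
Hence $e_\ell\le C^\ell$.

**5. Proof of (16) for $\ell>\eta_0n$.** From (2),
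$$B_S(g)\le\min(1+g,1/r_S)^{(N-j)/2}.$$
For the intrinsic priors $g$ is bounded on $\mathcal G$. So $f_S\le C^n$, and (16) follows because $n<\ell/\eta_0$.

For the $g$-priors put $\psi(r)=\min(3n,1/r)\ge1$. Then
$$f_S\le C\{\psi(r_U)\psi(r')\}^{(N-j)/2}.$$
If $r\sim\mathrm{Beta}(p/2,q/2)$, with positive integers $p,q$ such that $p+q\le n$, then
$$E\,r^{-(p-1)/2}=\frac{\mathrm B(1/2,q/2)}{\mathrm B(p/2,q/2)}\le C^n. \tag{17}$$
For $\ell<j$, applying (17) to $r'$ gives $E\psi(r')^{(N-j)/2}\le(3n)^{1/2}C^n$, and for $\ell=j$ this bound is trivial. So
$$\Lambda_U\le C^n\psi(r_U)^{(N-j)/2}.$$
Since $\alpha_1>1/b$, we have $(1+\theta)(N-j)\le N-1$. Applying (17) to $r_U$,
$$e_\ell\le C^nE\psi(r_U)^{(N-1)/2}\le C^n(3n)^{\ell/2}E\,r_U^{-(N-\ell-1)/2}\le C^nn^{\ell/2}.$$
This implies (16), because $n<\ell/\eta_0$ and $\ell^\ell\le e^\ell\,\ell!$.

**6. Conclusion.** Let $Z$ be the average of $Z_j$ over the integers $j\in[\alpha_1n,\alpha_2n]$, and put $\omega=(n^b/k)^\theta=O(1)$. Then $EZ=1$. By convexity, (15) and (16),
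$$EZ^{1+\theta}\le\sum_{\ell\ge0}\frac{(C\omega)^\ell}{\sqrt{\ell!}}=O(1). \tag{18}$$
Hölder's inequality applied to $E[Z1\{Z\ge1/2\}]\ge1/2$ gives $P(Z\ge1/2)\ge c$. Since $\sum_jO_j\ge cnZ$, the first assertion follows from (1).

If $b>2$, choose $b'\in(2,b)$ with $\alpha^*(b')<\liminf m/n$ and repeat the argument with $b'$ in place of $b$. Now $\omega\to0$, so (18) gives
$$E\{Z^{1+\theta}-1-(1+\theta)(Z-1)\}\to0 .$$
The integrand is nonnegative, and it is bounded away from zero on $\{Z\le1/2\}$. Therefore $P(Z\ge1/2)\to1$. ∎

## Appendix E: Proof of Theorem 2

By Lemma 2, the consistency assertions concern only $j>j_0$. Put $d=N-k\ge1$, and consider the cone
$$\mathcal A=\{r_{[k]}\ge\eta d/N\}.$$
Under $\mathbb P_{S,g}$ we have $\|Q_{[k]}y\|^2\sim\chi_d^2$, and $\|y\|^2\ge0.99(N+gj)$ outside an event of negligible probability. So, up to a negligible term,
$$\mathbb P_{S,g}(\mathcal A)\le P\{\chi_d^2\ge0.99\,\eta d(1+ga)\}. \tag{19}$$

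For the two $g$-priors take $\eta=n^{-1/4}$. Then $\mathbb P_0(\mathcal A)\to1$ by (8). For $g\ge\sqrt n$, the bound (19) is at most $P(\chi_d^2\ge dn^{1/5})$, which is negligible.

For the intrinsic priors with $d/\log n\to\infty$, take $\eta=3/4$. Again $\mathbb P_0(\mathcal A)\to1$. Since $ga\ge1-o(1)$, the bound (19) is at most $P(\chi_d^2\ge1.4d)\le e^{-cd}$, which is negligible.

In both cases Lemma 1(i) shows that $\mathbb E_0[O_j1_{\mathcal A}]$ is negligible for $j>j_0$, and consistency follows.

Finally, let $d$ be bounded. For the intrinsic priors $\nu_k\{g\le3\}\ge1/2$, so by (2),
$$B_{[k]}\ge\tfrac12\exp(-3Nr_{[k]}/2).$$
Since $\mathbb E_0[Nr_{[k]}]=d$, we have $B_{[k]}\ge\frac12e^{-3d}$ with probability at least $1/2$. The full and null models have the same prior probability, so $O_k=B_{[k]}$ does not tend to zero. ∎

## References

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* **134** 335–361.

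Berger, J. O., García-Donato, G., Martínez-Beneito, M. A. and Peña, V. (2016). Bayesian variable selection in high dimensional problems without assumptions on prior model probabilities. arXiv:1607.02993.

Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *J. R. Stat. Soc. Ser. B* **73** 629–662.

Carpentier, A., Collier, O., Comminges, L., Tsybakov, A. B. and Wang, Y. (2022). Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. *Bernoulli* **28**. arXiv:2010.13679.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43** 1986–2018.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95** 759–771.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65** 612–625.

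Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4** 1476–1526.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

Luo, S. and Chen, Z. (2013). Extended BIC for linear regression models with diverging number of relevant features and high or ultra-high feature spaces. *J. Statist. Plann. Inference* **143** 494–504.

Moreno, E., Girón, J. and Casella, G. (2015). Posterior model consistency in variable selection as the model dimension grows. *Statist. Sci.* **30** 228–241.

Mukhopadhyay, M. and Samanta, T. (2017). A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size. *TEST* **26** 377–404.

Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *Ann. Statist.* **42** 789–817.

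Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Anal.* **17** 565–591. arXiv:1806.04071.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

Shang, Z. and Clayton, M. K. (2011). Consistency of Bayesian linear model selection with a growing number of parameters. *J. Statist. Plann. Inference* **141** 3463–3474.

Sun, Y., Babu, P. and Palomar, D. P. (2014). Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms. *IEEE Trans. Signal Process.* **62** 5143–5156.

Wang, M. and Maruyama, Y. (2018). Posterior consistency of $g$-prior for variable selection with a growing number of parameters. *J. Statist. Plann. Inference* **196** 19–29.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44** 2497–2532.
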